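\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[Finite cost thresholds with non-integrable memory]{Finite cost thresholds and growth of the Riccati operators for the heat equation with non-integrable memory}
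\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the Riccati operators of the linear-quadratic problem for $w'=Aw+K*w+Bu$ remain bounded as the horizon $T$ grows. Let $A=A^*\le0$, let $B$ be bounded, and let $K$ be bounded, completely monotone and square integrable, with $\liminf_{t\to\infty} tK(t)>0$. We prove that boundedness is equivalent to a weighted observability inequality for a unitary group built from $A$ and $K$. If $K(t)\sim\kappa/t$, a bound that is also uniform in the length of the history is equivalent to exact controllability of the Schr\"odinger equation.

We then consider the heat equation on a closed analytic manifold or a smooth bounded domain, controlled from a non-dense open set $\omega$, with such a kernel $K(t)\sim\kappa\,t^{-1}\log^pt$. The infinite horizon problem is solvable for every $\omega$ if $p<1$, and for none if $p>3$. The critical value of $p$ is $1$ on the sphere when $\overline\omega$ misses a great circle, $2$ for a strip in the flat torus, and $3$ when waves are exactly controllable from $\omega$. If $p=3$ and the control time $T_\omega$ of the wave equation equals the supremum of the lengths of the geodesic segments avoiding $\overline\omega$, the Riccati operators have norm $T^{(\pi\sqrt\kappa\,T_\omega/2-1)_++o(1)}$.
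\end{abstract}

\maketitle


\section{Introduction}

For a memoryless system $y'=Ay+Bu$ in a Hilbert space, the passage from the differential to the algebraic Riccati equation rests on the \emph{finite cost condition}: every initial state must admit a control whose cost over $(0,\infty)$ is finite. The finite horizon Riccati operators then converge, and their limit provides the optimal feedback; see the monographs \cite{bddm,lt}. For the heat equation on a bounded domain this condition is harmless. Only finitely many modes can be unstable, and any open control region will do.

This paper concerns the same question for equations with memory. On a finite horizon, the linear-quadratic (LQ) problem for Volterra equations was studied by Pritchard and You \cite{py}. A synthesis through Riccati equations was found by Pandolfi \cite{pandolfi} in finite dimensions and by Acquistapace and Bucci \cite{ab} in Hilbert spaces; the latter authors went on to treat memory of the inputs \cite{ab2,ab3}. The theory of \cite{ab} admits any real, locally square integrable kernel $K$, and yields a Riccati operator $P^T$ for each horizon $T$. We want to know for which kernels these operators have a limit.

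Null controllability, the usual source of controls of finite cost, is in general destroyed by memory \cite{gi,czz}; the decomposition of the flow in \cite{wzz} explains why. The stabilization results known to us are of two kinds. Some concern exponentially decaying kernels, for which finitely many eigenvalues have to be moved: see \cite{dl,dmm} and the recent Riccati-based designs \cite{samn,sn}. Others concern dissipative kernels \cite{kmr}.

We consider a regime outside both. Let $\wt K$ be the Laplace transform of $K$. An eigenvalue $-\lambda$ of $A$ produces a solution growing like $e^{rt}$ whenever $\wt K(r)-r=\lambda$. If $K\ge0$ is not integrable, then \emph{every} mode is unstable, with rates $r$ that accumulate at zero. We show that the control may still prevail, and that whether it does is governed by the propagation of waves, although the equation is parabolic. For the heat equation controlled from a non-dense open set $\omega$, and bounded completely monotone kernels $K(t)\sim\kappa t^{-1}\log^pt$, the finite cost condition holds for $p<p_*$ and fails for $p>p_*$, with the following values of $p_*$.
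\begin{center}
\smallskip
\begin{tabular}{l|c}
control region & $p_*$\\ \hline
$\overline\omega$ misses a great circle of the sphere & $1$\\
$\omega$ is a strip in the flat torus & $2$\\
waves are exactly controllable from $\omega$ (analytic metric) & $3$
\end{tabular}
\smallskip
\end{center}
In the last case we also bound the critical $\kappa$ and the growth exponent of $P^T$ from both sides. On closed manifolds the two bounds coincide, apart from exceptional regions. To reach these conclusions,
\begin{itemize}
\item we reduce the finite cost condition to the observability of a unitary group, using the classical Mellin transform relation between a semigroup and the imaginary powers of its generator;
\item we construct controls by assigning a different \emph{memoryless} control problem to each time scale, and we glue the solutions with a holomorphic partition of unity;
\item we bound $P^T$ from below by a contour integral, tested on a wave that is singular along a single geodesic.
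\end{itemize}
The use of controlled waves to control heat is due to Russell \cite{russell}, and was developed into the transmutation method in \cite{miller04,ez}. Waves are used to obstruct the infinite time observability of the memoryless heat equation in \cite{bht}. The idea of testing on solutions concentrated along rays goes back to Ralston \cite{ralston}.


\subsection{The model, the finite cost condition}

Throughout, $H$ and $U$ are separable complex Hilbert spaces, $A$ generates a strongly continuous semigroup on $H$, $B\in\cL(U,H)$, and $K$ is real valued and locally square integrable on $[0,\infty)$. For $\tau\ge0$ and $X_0=(\xi_0,\xi)\in Y_\tau:=H\times L^2(0,\tau;H)$, let $w$ be the mild solution of
\begin{equation}\label{e:state}
\begin{cases}
w'(t)=Aw(t)+\displaystyle\int_\tau^tK(t-s)w(s)\,ds+\int_0^\tau K(t-s)\xi(s)\,ds+Bu(t),\\
w(\tau)=\xi_0 .
\end{cases}
\end{equation}
The cost is
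\[
J_{\tau,T}(u,X_0)=\int_\tau^T\big(\|w(t)\|^2+\|u(t)\|^2\big)\,dt,\qquad \tau<T\le\infty .
\]
We use two facts from the main theorem of \cite{ab} (statements S3 and S4 there). For $T<\infty$ the minimal cost is $\langle P^T(\tau)X_0,X_0\rangle$, where $P^T(\tau)\in\cL(Y_\tau)$ is the \emph{Riccati operator}. The optimal control satisfies
\begin{equation}\label{e:feedback}
\hat u(t)=-B^*\big[P^T(t)\hat X(t)\big]_H ,
\end{equation}
where $\hat X(t)\in Y_t$ consists of the optimal state at time $t$ and its history, and $[\,\cdot\,]_H$ is the first component. We write $P_0^T:=P^T(0)\in\cL(H)$.

\begin{definition}
The finite cost condition {\rm(FC)} holds if $\inf_uJ_{\tau,\infty}(u,X_0)<\infty$ for every $\tau\ge0$ and every $X_0\in Y_\tau$.
\end{definition}

By Proposition~\ref{p:limit} below, (FC) holds exactly when $\sup_T\|P^T(\tau)\|<\infty$ for each $\tau$. In that case the feedback laws \eqref{e:feedback} converge to the optimal feedback of the infinite horizon problem. All our results but Theorem~\ref{t:general} are set in the following framework.

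\begin{assumptions}[\bf Long memory]\label{a:long}
The operator $A$ is self-adjoint and $A\le0$. The kernel is bounded and completely monotone, that is,
\[
K(t)=\int_{[0,\infty)}e^{-\rho t}\,\mu(d\rho)
\]
with $\mu$ a finite positive measure. Moreover $K\notin L^1(0,\infty)$.
\end{assumptions}

Set $\phi(z):=z-\wt K(z)$. Under Assumptions~\ref{a:long}, $\phi$ is an increasing bijection of $(0,\infty)$ onto $\R$. The growth rates of the free dynamics are collected in the bounded, positive, injective operator
\[
Z:=\phi^{-1}(A).
\]
We denote by $H_c$ the dense subspace of vectors with bounded spectral support for $A$. The critical kernels turn out to be those with
\begin{equation}\label{e:Kp}
K(t)\sim\kappa\,\frac{\log^pt}{t}\quad\text{as }t\to\infty,\qquad \kappa>0,\ p\ge0 .
\end{equation}
Examples are $K(t)=\kappa/(1+t)$ and the kernels with $\mu(d\rho)=\kappa\log^p(1/\rho)\,d\rho$ on $(0,1)$.


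\subsection{Main results}

The first result characterizes (FC) in terms of the unitary group $Z^{is}$.

\begin{theorem}[The hidden unitary group]\label{t:group}
Let Assumptions~\ref{a:long} hold, with $K\in L^2(0,\infty)$ and $\liminf_{t\to\infty}tK(t)>0$.
\begin{enumerate}
\item[\bf S1.] Condition {\rm(FC)} holds if and only if, for some $C$,
\begin{equation}\label{e:criterion}
\|(I-A)Z^{1/2}x\|^2\le C\int_\R\|B^*Z^{is}x\|^2\,\frac{ds}{\cosh\pi s}\qquad\forall x\in H_c .
\end{equation}
The same inequality without the factor $I-A$ is equivalent to $\sup_T\|P_0^T\|<\infty$.

\item[\bf S2.] Assume \eqref{e:Kp}. The following are equivalent.
\begin{itemize}
\item For each $f\in L^2(0,\infty;H)$ there is $u\in L^2(0,\infty;U)$ such that the solution of $w'=Aw+K*w+f+Bu$, $w(0)=0$, belongs to $L^2(0,\infty;H)$.
\item The system $iy'=(I-A)^{1/(p+1)}y+Bv$ is exactly controllable in some time.
\end{itemize}

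\item[\bf S3.] Assume $K(t)\sim\kappa/t$. Then $\sup_{0\le\tau<T<\infty}\|P^T(\tau)\|<\infty$ if and only if the Schr\"odinger equation $iy'=Ay+Bv$ is exactly controllable in some time.
\end{enumerate}
\end{theorem}

The second result needs neither self-adjointness nor a sign of the kernel. It says that the cost of \emph{fast} controls without memory determines a \emph{length} of memory that can always be overcome.

\begin{theorem}[General generators]\label{t:general}
Let $\alpha,\varepsilon>0$. Suppose that for every $\theta\in(0,1]$ and $x\in H$ the system $y'=Ay+Bv$ can be steered from $x$ to $0$ in time $\theta$, with $\|v\|_{L^2}\le Ce^{\alpha/\theta}\|x\|$. Suppose that $K\in L^2(0,\infty)$ and
\[
|\wt K(z)|\le C+\varepsilon\log_+^2(1/|z|)\qquad\text{for }\re z>0 .
\]
If $16\alpha\varepsilon<1$, then {\rm(FC)} holds. For every pair with $16\alpha\varepsilon>1$ there are $A,B,K$ that satisfy these hypotheses and violate {\rm(FC)}.
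\end{theorem}

We turn to the heat equation
\begin{equation}\label{e:heat}
w_t=\Delta w+K*w+1_\omega u\qquad\text{in }\Omega .
\end{equation}
Here $\Omega$ is either a closed connected real analytic Riemannian manifold, or a bounded connected smooth open subset of $\R^d$ with Dirichlet conditions. We take $H=U=L^2(\Omega)$, and $\omega\subset\Omega$ is open and nonempty. Two numbers in $[0,\infty]$ describe the geometry:
\begin{itemize}
\item $T_\omega$ is the infimum of the times in which $v_{tt}=\Delta v+1_\omega h$ is exactly controllable in the energy space with $L^2$ controls ($T_\omega=\infty$ if there is no such time);
\item $L_\omega$ is the supremum of the lengths of the geodesic segments contained in $\Omega\setminus\overline\omega$ ($L_\omega=0$ if $\omega$ is dense).
\end{itemize}

\begin{theorem}[Thresholds for the heat equation]\label{t:heat}
Consider \eqref{e:heat}, with $K$ as in Assumptions~\ref{a:long} and \eqref{e:Kp}.
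\begin{enumerate}
\item[\bf S1.] For every $\omega$, {\rm(FC)} holds if $p<1$. It also holds if $p=1$ and $\kappa$ is smaller than a positive constant depending on $\Omega$ and $\omega$.

\item[\bf S2.] If $T_\omega<\infty$, then {\rm(FC)} holds for $p<3$. If $p=3$, then {\rm(FC)} holds when $\pi\sqrt\kappa\,T_\omega<2$ and fails when $\pi\sqrt\kappa\,L_\omega>2$.

\item[\bf S3.] If $p=3$, then for every $\tau\ge0$
\begin{align*}
\liminf_{T\to\infty}\frac{\log\|P^T(\tau)\|}{\log T}&\ge\Big(\frac\pi2\sqrt\kappa\,L_\omega-1\Big)_+,\\
\limsup_{T\to\infty}\frac{\log\|P^T(\tau)\|}{\log T}&\le\Big(\frac\pi2\sqrt\kappa\,T_\omega-1\Big)_+ .
\end{align*}

\item[\bf S4.] If $p>3$ and $\omega$ is not dense, then $\|P_0^T\|$ grows faster than every power of $T$. The same is true if \eqref{e:Kp} is replaced by $K(t)\sim\kappa t^{-\beta}$ with $0\le\beta<1$.

\item[\bf S5.] Let $\Omega$ be the round sphere $\mathbb S^2$, and let $\overline\omega$ miss a great circle. Then {\rm(FC)} fails if $p>1$, and also if $p=1$ and $\kappa$ is large.

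\item[\bf S6.] Let $\Omega=\T^2$, where $\T=\R/2\pi\mathbb Z$, and let $\omega=\omega_1\times\T$ with $\omega_1$ a non-dense open arc. Then {\rm(FC)} holds if $p<2$ and fails if $p>2$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) One always has $L_\omega\le T_\omega$; this is classical, and follows also from S3 with $\kappa$ large. On a closed manifold, waves are exactly controllable in any time exceeding the supremum of the lengths of the geodesic segments that avoid $\omega$ \cite{rt,blr}. For the open $\delta$-neighbourhoods $\omega_\delta$ of any nonempty set, this gives $T_{\omega_\delta}\le L_{\omega_{\delta'}}$ when $\delta'<\delta$. By monotonicity, $L_{\omega_\delta}=T_{\omega_\delta}$ for all but countably many $\delta$.

When $L_\omega=T_\omega\in(0,\infty)$, the critical constant is exactly $\kappa=(2/(\pi T_\omega))^2$, and S3 gives the exact growth exponent. For the complement of a closed disc of radius $R<\pi$ in $\T^2$, for instance, $\|P^T(\tau)\|=T^{(\pi R\sqrt\kappa-1)_++o(1)}$.

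(ii) With $K(t)=1/(1+t)$, condition (FC) holds for every $\omega$. By Theorem~\ref{t:group}, however, uniformity in $\tau$ depends on the geometry. It holds for every $\omega\subset\T^2$, by Jaffard's theorem \cite{jaffard}. It fails for the regions in S5, because of the eigenfunctions of Section~\ref{ss:modes}.

(iii) Whenever Theorem~\ref{t:heat} asserts that (FC) fails, we prove $\sup_T\|P_0^T\|=\infty$. Some initial state then has infinite cost even without any history.

(iv) Replacing $\|w\|^2$ by $\langle Qw,w\rangle$, with $Q$ bounded and coercive, affects only constants. The sign of $K$, on the other hand, is essential for the negative results, since $-K$ would be dissipative.

(v) We do not decide the case $p=2$ in S6, nor the equality cases in S2 and in Theorem~\ref{t:general}. In a domain, $L_\omega$ ignores reflected rays, so the two bounds in S3 may differ.
\end{remarks}


\subsection{Notation}
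Laplace transforms carry a tilde, and $\C_+=\{\re z>0\}$. Square roots are taken with nonnegative real part. For $z\ne0$ we always write $\ell=\log(1/|z|)$, and $a_\pm=\max(\pm a,0)$. The positive constants $c,C$ may change from line to line.


\subsection{An overview of the paper}
Section~\ref{s:prelim} relates (FC) to the Riccati operators. Theorem~\ref{t:group} is proved in Section~\ref{s:group}. Section~\ref{s:upper} contains the gluing construction, which gives the affirmative parts of Theorems~\ref{t:general} and~\ref{t:heat}. Their negative parts are proved in Section~\ref{s:lower}. Appendix~\ref{a:app} supplies the asymptotics of $\phi$ and the test function attached to a geodesic.


\section{Preliminaries. The limit of the Riccati operators}\label{s:prelim}

After a translation in time, \eqref{e:state} becomes
\begin{equation}\label{e:forced}
w'=Aw+K*w+f+Bu,\qquad w(0)=\xi_0,
\end{equation}
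with
\[
f(t)=f_\xi(t):=\int_0^\tau K(t+\sigma)\,\xi(\tau-\sigma)\,d\sigma .
\]
For general $f$, let $V(\xi_0,f)\in[0,\infty]$ be the infimum of $\int_0^\infty(\|w\|^2+\|u\|^2)\,dt$ subject to \eqref{e:forced}. The next result is proved as in the memoryless case.

\begin{proposition}\label{p:limit}
As $T\to\infty$, $\langle P^T(\tau)X_0,X_0\rangle$ increases to $V(\xi_0,f_\xi)$. Condition {\rm(FC)} holds if and only if $\sup_T\|P^T(\tau)\|<\infty$ for every $\tau$. In that case $P^T(\tau)$ converges strongly to an operator $P^\infty(\tau)$, and the unique optimal control on $(\tau,\infty)$ satisfies \eqref{e:feedback} with $T=\infty$, for almost every $t$.
\end{proposition}

\begin{proof}
The minimal cost is nondecreasing in $T$ and does not exceed $V(\xi_0,f_\xi)$. Suppose its limit $m$ is finite. The optimal pairs, extended by zero, are then bounded in $L^2(\tau,\infty)$. Any weak cluster point as $T\to\infty$ solves \eqref{e:state} and has cost at most $m$. Hence $m=V(\xi_0,f_\xi)$, and the cluster point is the optimal pair, which is unique by strict convexity. Since the norms converge, the convergence is strong.

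The second assertion follows from the uniform boundedness principle, and the existence of $P^\infty$ from monotonicity. Strong convergence of the controls implies convergence of $\hat X(t)$ in $Y_t$ for each $t$, so we may pass to the limit in \eqref{e:feedback}.
\end{proof}

If $K\in L^2(0,\infty)$, then $\|f_\xi\|_{L^2}\le\sqrt\tau\,\|K\|_{L^2}\|\xi\|_{L^2}$ and $\wt f_\xi(z)=\int_0^\tau k_\sigma(z)\xi(\tau-\sigma)\,d\sigma$, where
\begin{equation}\label{e:k}
k_\sigma(z):=\int_0^\infty e^{-zt}K(t+\sigma)\,dt=e^{z\sigma}\Big(\wt K(z)-\int_0^\sigma e^{-zt}K(t)\,dt\Big).
\end{equation}

Under Assumptions~\ref{a:long} we have $\wt K(z)=\int(z+\rho)^{-1}\mu(d\rho)$. Therefore, for $r>0$ and $z\in\overline{\C_+}\setminus\{0\}$,
\begin{gather}
\phi(z)-\phi(r)=(z-r)\Big(1+\int\frac{\mu(d\rho)}{(z+\rho)(r+\rho)}\Big),\label{e:factor}\\
\im\phi(z)=\im z\,\Big(1+\int\frac{\mu(d\rho)}{|z+\rho|^2}\Big),\label{e:im}\\
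|\wt K(z)|\le K(0)/|z|,\qquad 0<r\phi'(r)\le2r-\phi(r).\label{e:elementary}
\end{gather}
The second factor in \eqref{e:factor} has real part at least $1$.


\section{The hidden unitary group. Proof of Theorem~\ref{t:group}}\label{s:group}

The hypotheses of Theorem~\ref{t:group} are in force in this section.

\subsection{A two-sided formula for the optimal cost}
We first show that a solution is square integrable as soon as its unstable part is cancelled.

\begin{lemma}\label{l:moment}
Let $\xi_0\in H$ and $g\in L^2(0,\infty;H)$. The solution of $w'=Aw+K*w+g$, $w(0)=\xi_0$, belongs to $L^2(0,\infty;H)$ if and only if
\begin{equation}\label{e:moment}
\langle\xi_0,x\rangle+\int_0^\infty\langle g(t),e^{-tZ}x\rangle\,dt=0\qquad\forall x\in H_c .
\end{equation}
In that case $\|w\|_{L^2}\le C(\|\xi_0\|+\|g\|_{L^2})$.
\end{lemma}

\begin{proof}
Since $1+s^2\le e^s$ for $s\ge0$, formula \eqref{e:im} and the hypothesis on $tK(t)$ give
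\begin{equation}\label{e:axis}
|\im\phi(i\eta)|\ge|\eta|+|\eta|^{-1}K(1/|\eta|)\ge c(1+|\eta|),\qquad\eta\in\R\setminus\{0\}.
\end{equation}

Consider first the case $H=\C$, $A=\phi(r)$. The solution is exponentially bounded, and for large $\re z$
\[
(\phi(z)-\phi(r))\,\wt w(z)=\xi_0+\wt g(z).
\]
If $w\in L^2$, this identity holds on $\C_+$. It then forces $\xi_0+\wt g(r)=0$, which is \eqref{e:moment}. Conversely, if $\xi_0+\wt g(r)=0$, then $(\xi_0+\wt g(z))/(z-r)$ lies in the Hardy space $H^2(\C_+)$. By \eqref{e:factor}, so does $\wt w$. Plancherel's theorem and \eqref{e:axis} give the estimate, with $C$ independent of $r$.

In general, represent $A$ as a multiplication operator on a space $L^2(X,\nu)$. The equation is solved fibre by fibre, and \eqref{e:moment} says that the scalar condition holds $\nu$-almost everywhere. Integrating the scalar estimate over $X$ completes the proof.
\end{proof}

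For $x\in H_c$ set
\[
\cG(x):=\int_0^\infty\|B^*e^{-tZ}x\|^2\,dt .
\]
Let $\cE(\xi_0,f)$ be the least constant $\cE\in[0,\infty]$ such that
\[
\Big|\langle\xi_0,x\rangle+\int_0^\infty\langle f(t),e^{-tZ}x\rangle\,dt\Big|^2\le\cE\,\cG(x)\qquad\forall x\in H_c ,
\]
with $\cE=\infty$ if no finite constant works. By the Riesz representation theorem, $\cE(\xi_0,f)$ is the least value of $\|u\|_{L^2}^2$ among the controls for which $g=f+Bu$ satisfies \eqref{e:moment}. Lemma~\ref{l:moment} thus gives, for $f\in L^2(0,\infty;H)$,
\begin{equation}\label{e:twosided}
\cE(\xi_0,f)\le V(\xi_0,f)\le C\big(\cE(\xi_0,f)+\|\xi_0\|^2+\|f\|_{L^2}^2\big).
\end{equation}

Next, $\int_0^\infty t^{-1/2-is}e^{-tZ}x\,dt=\Gamma(\frac12-is)Z^{is-1/2}x$, and $|\Gamma(\frac12-is)|^2=\pi/\cosh\pi s$. Plancherel's theorem for the Mellin transform yields
\begin{equation}\label{e:mellin}
\cG(Z^{1/2}x)=\int_\R\|B^*Z^{is}x\|^2\,\frac{ds}{2\cosh\pi s},\qquad x\in H_c .
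\end{equation}
Note that $Z^{1/2}$ maps $H_c$ onto itself, and that the spectrum of $Z$ lies in $[0,r_0]$, where $r_0=\phi^{-1}(0)$.

\subsection{Proof of statement S1.}
We have
\[
\int_0^\infty\langle f_\xi(t),e^{-tZ}x\rangle\,dt=\int_0^\tau\langle\xi(\tau-\sigma),k_\sigma(Z)x\rangle\,d\sigma .
\]
Hence the supremum of $\cE(\xi_0,f_\xi)$ over the unit ball of $Y_\tau$ is the least constant $C_\tau$ in
\begin{equation}\label{e:Ctau}
\|x\|^2+\int_0^\tau\|k_\sigma(Z)x\|^2\,d\sigma\le C_\tau\,\cG(x),\qquad x\in H_c .
\end{equation}
By Proposition~\ref{p:limit} and \eqref{e:twosided}, $\sup_T\|P^T(\tau)\|$ is finite if and only if $C_\tau$ is finite.

Since $K$ is nonincreasing, $0\le\wt K(r)-k_\sigma(r)\le\sigma K(0)$. Thus $|k_\sigma(r)+\phi(r)|\le r_0+\tau K(0)$ for $r\le r_0$ and $\sigma\le\tau$. For fixed $\tau>0$, the left side of \eqref{e:Ctau} is therefore comparable to $\|(I-A)x\|^2$. For $\tau=0$ it equals $\|x\|^2$. Replacing $x$ by $Z^{1/2}x$ and using \eqref{e:mellin}, we obtain both assertions. \qed

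\subsection{Proof of statement S2.}
By \eqref{e:twosided}, the first property says that the set $\{t\mapsto e^{-tZ}x:\ \cG(x)\le1\}$ is weakly bounded, hence bounded, in $L^2(0,\infty;H)$. This means
\begin{equation}\label{e:strong}
\|Z^{-1/2}x\|^2\le C\,\cG(x),\qquad x\in H_c .
\end{equation}
The part of the integral in \eqref{e:mellin} over $|s|>R$ is at most $Ce^{-\pi R}\|x\|^2$. So \eqref{e:strong} is equivalent to $\|x\|^2\le C\int_{-R}^R\|B^*Z^{is}x\|^2\,ds$ for some $R$. By duality, this is the exact controllability in some time of $iy'=Sy+Bv$, with $S=-\log Z$.

For a self-adjoint $S$ and a bounded $B$, the latter property is equivalent to the Hautus condition
\begin{equation}\label{e:hautus}
\|x\|\le C\big(\|(S-\sigma)x\|+\|B^*x\|\big)\qquad\forall\sigma\in\R,\ x\in\cD(S);
\end{equation}
see \cite[Theorem~6.6.1]{tw}. It suffices to check \eqref{e:hautus} for $\sigma$ in a closed half-line containing the spectrum of $S$. By the spectral theorem, \eqref{e:hautus} is therefore unaffected when $S$ is replaced by $h(S)$, where $h$ is a bi-Lipschitz map of that half-line onto another one. Take
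\[
h(\sigma)=\big(1-\phi(e^{-\sigma})\big)^{1/(p+1)},\qquad\sigma\ge-\log r_0 .
\]
Its derivative is continuous and positive, and by Lemma~\ref{l:asymp} it has a finite positive limit at infinity. Since $h(-\log Z)=(I-A)^{1/(p+1)}$, the proof is complete. \qed

\subsection{Proof of statement S3.}
Condition \eqref{e:hautus} is the same for $A$ and for $I-A$. In view of the preceding proof, we must show that the uniform bound is equivalent to \eqref{e:strong}.

Since $K(t)\le C/t$, Hilbert's inequality gives $\|f_\xi\|_{L^2}\le C\|\xi\|_{L^2}$ with $C$ independent of $\tau$. If \eqref{e:strong} holds, then $\cE(\xi_0,f)\le C(\|\xi_0\|^2+\|f\|_{L^2}^2)$, and \eqref{e:twosided} gives the uniform bound.

Conversely, the uniform bound gives \eqref{e:Ctau} with $\tau=\infty$ and a finite constant. For $r\le r_0$ and $\sigma\le1/r$ we have $k_\sigma(r)\ge(er)^{-1}K(2/r)\ge c$. Hence $\int_0^\infty k_\sigma(r)^2\,d\sigma\ge c/r$, and \eqref{e:strong} follows. \qed


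\section{Gluing memoryless controls. The affirmative parts of Theorems~\ref{t:general} and~\ref{t:heat}}\label{s:upper}

\subsection{Right inverses}
By a \emph{right inverse} we mean an entire function $E=(E^H,E^U)\colon\C\to\cL(H,H\times U)$ such that $E^H(\zeta)$ maps into $\cD(A)$ and
\[
(\zeta-A)E^H(\zeta)-BE^U(\zeta)=I .
\]
The kernel plays no role in this notion. We shall use two examples.

\smallskip
\emph{Fast null controls.} Under the controllability hypothesis of Theorem~\ref{t:general}, let $v$ be the control of least norm that steers $x$ to $0$ in time $\theta\le1$, and let $y$ be its trajectory. Then $N_\theta(\zeta)x:=\int_0^\theta e^{-\zeta t}(y(t),v(t))\,dt$ is a right inverse, and
\begin{equation}\label{e:N}
\log\|N_\theta(\zeta)\|\le C+\alpha/\theta+\theta(\re\zeta)_- .
\end{equation}
The heat equation satisfies that hypothesis for every $\omega$, with some $\alpha=\alpha(\Omega,\omega)$; see \cite{lr,fz,miller10}.

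\smallskip
\emph{Controlled waves.} Let $A=\Delta$, $B=1_\omega$ and $T_1>T_\omega$. Let $v_0$ vanish for $s<0$ and solve the free wave equation for $s>0$, with data $(0,x)$. Let $h$ be the control of least norm that steers the zero state at $s=-T_1/2$ to $-(v_0,v_0')(T_1/2)$ at $s=T_1/2$, and let $v_1$ be its trajectory. Then $v=v_0+v_1$ has zero Cauchy data at $\pm T_1/2$ and satisfies $v''-Av=\delta_0x+Bh$. Two integrations by parts show that
\[
W(\zeta)x:=\int_{-T_1/2}^{T_1/2}\cosh(s\sqrt\zeta)\,(v(s),h(s))\,ds
\]
is a right inverse. It satisfies
\begin{equation}\label{e:W}
\log\|W(\zeta)\|\le C+\tfrac12T_1\re\sqrt\zeta .
\end{equation}

\subsection{The gluing principle}
The next result allows us to use a different right inverse at each scale $|z|\approx e^{-n}$. Away from that scale, a crude bound is enough. Recall that $\ell=\log(1/|z|)$.

\begin{proposition}\label{p:glue}
Let $K\in L^2(0,\infty)$, with $|\wt K(z)|\le C(1+\ell_+)^m$ on $\C_+$ for some $m$. Let $\gamma\ge0$, and suppose there are right inverses $E_n$, $n\in\mathbb Z$, such that
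\begin{equation}\label{e:glue}
\log\|E_n(\phi(z))\|\le\gamma\ell_++Ce^{|n-\ell|/2}\qquad\forall n\in\mathbb Z,\ z\in\C_+ .
\end{equation}
If $\gamma<1/2$, then {\rm(FC)} holds. In any case, for every $\tau$,
\[
\limsup_{T\to\infty}\frac{\log\|P^T(\tau)\|}{\log T}\le(2\gamma-1)_+ .
\]
\end{proposition}

\begin{proof}
(i) Let $\chi(z)=c_0\exp(-z^{2/3}-z^{-2/3})$, with $c_0$ chosen so that $\int_\R\chi(e^\sigma)\,d\sigma=1$. Since $\cos(\pi/3)=1/2$,
\begin{equation}\label{e:chi}
|\chi(z)|\le c_0\exp\big(-\cosh(\tfrac23\log|z|)\big),\qquad z\in\C_+ .
\end{equation}
The functions $\chi_n(z)=\int_n^{n+1}\chi(ze^\sigma)\,d\sigma$ satisfy $|\chi_n(z)|\le C\exp(-ce^{2|n-\ell|/3})$. Their sum is holomorphic and equals $1$ for $z>0$, hence on all of $\C_+$. Because $2/3>1/2$, the series
\[
F(z)=(F^H(z),F^U(z)):=\sum_{n\in\mathbb Z}\chi_n(z)E_n(\phi(z))
\]
converges locally uniformly on $\C_+$, and $\|F(z)\|\le Ce^{\gamma\ell_+}$. As $A$ is closed,
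\begin{equation}\label{e:bezout}
(\phi(z)-A)F^H(z)-BF^U(z)=I .
\end{equation}

(ii) Let $\|X_0\|_{Y_\tau}\le1$, and put $w_0(t)=(1-t)_+e^{tA}\xi_0$. The function $w=w_0+w_1$ solves \eqref{e:forced} with $f=f_\xi$ if
\begin{equation}\label{e:w1}
w_1'=Aw_1+K*w_1+g+Bu,\qquad w_1(0)=0,
\end{equation}
where $g=f_\xi+K*w_0+1_{(0,1)}e^{tA}\xi_0$. With constants depending on $\tau$, we have $\|g\|_{L^2}\le C$. By \eqref{e:k} we also have $\|\wt g(z)\|\le C(1+|\wt K(z)|)$ for $|z|\le1$. Hence, for $\gamma'>\gamma$ and all $\delta>0$,
\begin{equation}\label{e:hardy}
\int_\R\|(F\wt g)(\delta+i\eta)\|^2\,d\eta\le C\Big(1+\int_{-1}^1|\delta+i\eta|^{-2\gamma'}\,d\eta\Big).
\end{equation}

By the Paley--Wiener theorem, $F\wt g$ is the Laplace transform of a pair $(w_1,u)$, and $\int_0^\infty e^{-2\delta t}(\|w_1\|^2+\|u\|^2)\,dt$ is bounded by the right side of \eqref{e:hardy}. For large $\re z$, the point $\phi(z)$ lies in the resolvent set of $A$, and \eqref{e:bezout} gives $\wt w_1=(\phi-A)^{-1}(\wt g+B\wt u)$. So $w_1$ is the mild solution of \eqref{e:w1}.

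Now take $\delta=1/T$. The cost over $(0,T)$ is $O(1)$ if $\gamma'<1/2$, and $O(T^{2\gamma'-1})$ if $\gamma'>1/2$. Both assertions follow.
\end{proof}

In the three applications below we write $s=n-\ell$.

\subsection{Sufficiency in Theorem~\ref{t:general}. Statement S1.~of Theorem~\ref{t:heat}}
We have $(\re\phi(z))_-\le C+\varepsilon\ell_+^2$. For $n\le4\alpha$ take $E_n=N_1$. Then $\ell_+\le4\alpha+|s|$, so \eqref{e:N} bounds $\log\|E_n(\phi(z))\|$ by $C(1+s^2)$.

For $n>4\alpha$ take $E_n=N_\theta$ with $\theta=4\alpha/n$. Since $|n-\ell_+|\le|s|$,
\[
\log\|E_n(\phi(z))\|\le C+\frac n4+\frac{4\alpha\varepsilon\,\ell_+^2}{n}\le\Big(\frac14+4\alpha\varepsilon\Big)\ell_++C(1+s^2).
\]
Thus \eqref{e:glue} holds with $\gamma=\frac14+4\alpha\varepsilon$, which is less than $\frac12$ when $16\alpha\varepsilon<1$.

By \eqref{e:elementary} and Lemma~\ref{l:asymp}, the kernels of Theorem~\ref{t:heat} satisfy the hypothesis on $\wt K$ with every $\varepsilon>0$ if $p<1$, and with every $\varepsilon>\kappa/2$ if $p=1$. This proves S1. \qed

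\subsection{The affirmative part of S2.~and the upper bound in S3.}
Let $T_\omega<T_1<\infty$ and $p\le3$. For $n\le0$ take $E_n=N_1$. Here $\ell_+\le|s|$ and $(\re\phi(z))_-\le C(1+\ell_+)^{p+1}$, so \eqref{e:glue} holds for these $n$.

For $n\ge1$ take $E_n=W$. If $\ell\le0$, then $|\phi(z)|^{1/2}\le Ce^{-\ell/2}\le Ce^{|s|/2}$. If $\ell>0$, Lemma~\ref{l:asymp} gives
\[
\tfrac12T_1\re\sqrt{\phi(z)}\le\gamma\ell+C
\]
with any $\gamma>0$ when $p<3$, and with any $\gamma>\frac\pi4\sqrt\kappa\,T_1$ when $p=3$. Apply Proposition~\ref{p:glue} with $T_1$ close to $T_\omega$. \qed

\subsection{The affirmative part of S6.}
Let $p<2$. Expansion in the functions $e^{ijx_2}$ splits $(A,B)$ into the systems $(\partial_1^2-j^2,1_{\omega_1})$ on the circle. Let $N_\theta$ and $W$ be the right inverses of $(\partial_1^2,1_{\omega_1})$. Define $E_n(\zeta)=\bigoplus_jE_{n,j}(\zeta+j^2)$, where $E_{n,j}=N_1$ for $n\le0$, while for $n\ge1$
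\[
E_{n,j}=\begin{cases}W&\text{if }\phi(e^{-n})+j^2\le0,\\ N_\theta\ \text{with}\ \theta=n^{-p/2}&\text{otherwise.}\end{cases}
\]
For fixed $n$, the summands are locally bounded in $\zeta$, uniformly in $j$. So $E_n$ is a right inverse. The indices $n\le0$ are treated as before.

Let $n\ge1$ and put $D=|\phi(z)-\phi(e^{-n})|$. The function $(\re\sqrt\zeta)^2=\frac12(|\zeta|+\re\zeta)$ is $1$-Lipschitz and vanishes on $(-\infty,0]$. In the first case, therefore, $\re\sqrt{\phi(z)+j^2}\le\sqrt D$. In the second case $(\re\phi(z)+j^2)_-\le\min\{D,(\re\phi(z))_-\}$.

If $\ell\le0$, then $|s|=n+|\ell|$, $(\re\phi(z))_-\le C$ and $\sqrt D\le Ce^{|s|/2}$, so \eqref{e:glue} holds. If $\ell>0$, then $D\le Cn^p(1+|s|)^{p+1}$ by \eqref{e:osc}. Since $p/2<1$, Young's inequality gives
\[
\log\|E_n(\phi(z))\|\le Cn^{p/2}(1+|s|)^{p+1}\le\tfrac14\ell+Ce^{|s|/2}.
\]
Proposition~\ref{p:glue} applies with $\gamma=1/4$. \qed


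\section{Lower bounds. The negative parts of Theorems~\ref{t:general} and~\ref{t:heat}}\label{s:lower}

\subsection{Single modes. Sharpness in Theorem~\ref{t:general} and statement S5.}\label{ss:modes}
Assume \eqref{e:Kp} and Assumptions~\ref{a:long}. Let $Ae=-\lambda e$, $\|e\|=1$, and $r=\phi^{-1}(-\lambda)$. By \eqref{e:twosided} and Lemma~\ref{l:asymp},
\begin{equation}\label{e:mode}
\sup_T\|P_0^T\|\ge\frac1{\cG(e)}=\frac{2r}{\|B^*e\|^2},\qquad
\log\frac1r\sim\Big(\frac{(p+1)\lambda}{\kappa}\Big)^{\frac1{p+1}}\ \text{ as }\lambda\to\infty .
\end{equation}

Given $16\alpha\varepsilon>1$, choose $b,\kappa>0$ with $b^2/4<\alpha$, $\kappa/2<\varepsilon$ and $2b^2\kappa>1$. Let $H=U$ have an orthonormal basis $(e_j)_{j\ge1}$, and set $Ae_j=-j^2e_j$, $Be_j=e^{-bj}e_j$. The least norm of a control steering $e_j$ to $0$ in time $\theta\le1$ is
\[
e^{bj-j^2\theta}\Big(\int_0^\theta e^{-2j^2t}\,dt\Big)^{-1/2}\le e^{bj-j^2\theta}(2j^2+1/\theta)^{1/2}\le Ce^{\alpha/\theta}.
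\]
With a kernel \eqref{e:Kp} for $p=1$, all the hypotheses of Theorem~\ref{t:general} hold. The lower bound in \eqref{e:mode} equals $\exp\big((2b-\sqrt{2/\kappa}+o(1))j\big)$, which is unbounded. This completes the proof of Theorem~\ref{t:general}.

For S5, we may assume that $x_1^2+x_2^2\le e^{-2b}$ on $\omega$, for some $b>0$. The normalized spherical harmonics $e_j=c_j(x_1+ix_2)^j$ have $\lambda=j(j+1)$ and $\|B^*e_j\|\le Cj^{1/4}e^{-bj}$. The lower bound in \eqref{e:mode} is then unbounded if $p>1$, or if $p=1$ and $2b^2\kappa>1$. \qed

\subsection{A lower bound on a finite horizon}
When waves are exactly controllable, all eigenfunctions are uniformly visible from $\omega$, and \eqref{e:mode} gives nothing. The following lemma takes the interaction between the modes into account. Let $\chi$ be as in \eqref{e:chi}. Fix $\vartheta\in(0,\pi/2)$, and let $\Sigma$ be the union of the two rays $\arg z=\pm\vartheta$.

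\begin{lemma}[Key Lemma]\label{l:key}
Let Assumptions~\ref{a:long} hold, and let $\eta,M>0$. There is $C$ with the following property. If $Ae=-\lambda e$, $\|e\|=1$, $r=\phi^{-1}(-\lambda)\le1/2$, $\|y\|\le1$ and $T\ge r^{-1-\eta}$, then
\begin{equation}\label{e:key}
\frac{|\langle e,y\rangle|}{1+\lambda}\le C\,\|P_0^T\|^{1/2}\big(r^M+r^{-1/2}\Theta(r,y)\big),
\end{equation}
where
\[
\Theta(r,y):=\sup_{z\in\Sigma}|\chi(z/r)|^{1/2}\,\|B^*(\phi(z)-A)^{-1}y\| .
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $T=r^{-1-\eta}\ge2$. Let $(w,u)$ be the optimal pair on $(0,T)$ with $w(0)=e$. Its cost $J$ is at most $\|P_0^T\|$. Choose $T'\in[T-1,T]$ with $\|w(T')\|^2\le J$, and let $\wt w,\wt u$ be the Laplace transforms of the restrictions of $w,u$ to $(0,T')$. Then, on $\C_+$,
\[
(\phi(z)-A)\wt w(z)=e+B\wt u(z)-G(z),
\]
where
\[
G(z)=e^{-zT'}w(T')+\int_{T'}^\infty e^{-zt}\int_0^{T'}K(t-s)w(s)\,ds\,dt .
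\]
On $\Sigma$ we have $\|(\phi(z)-A)^{-1}\|\le C/|z|$, by \eqref{e:im}. There we also have, for every $m$,
\[
\|\wt u(z)\|\le C\sqrt J\,|z|^{-1/2},\qquad\|G(z)\|\le C_m\sqrt J\,(T|z|)^{-m}\big(1+\sqrt T/|z|\big),
\]
and
\[
\langle\wt w(z),y\rangle=\frac{\langle e,y\rangle}{\phi(z)+\lambda}+\big\langle\wt u(z),B^*(\phi(\bar z)-A)^{-1}y\big\rangle-\big\langle(\phi(z)-A)^{-1}G(z),y\big\rangle .
\]

Multiply this identity by $\chi(z/r)$ and integrate along $\Sigma$, oriented as the boundary of the sector $|\arg z|<\vartheta$. The left side gives zero, because $\wt w$ is bounded and holomorphic in $\C_+$. By \eqref{e:factor}, the first term on the right has a single pole, at $z=r$, and gives $2\pi i\,\chi(1)\langle e,y\rangle/\phi'(r)$. For the other two terms, observe that
\[
\int_\Sigma|\chi(z/r)|^{1/2}|z|^{q}\,|dz|=C_q\,r^{q+1}\qquad\forall q\in\R .
\]
We obtain
\[
\frac{|\langle e,y\rangle|}{\phi'(r)}\le C\sqrt J\,\big(r^{1/2}\Theta(r,y)+r^{\eta m}\sqrt T/r\big).
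\]
By \eqref{e:elementary}, $r\phi'(r)\le1+\lambda$. Dividing by $r$ and taking $m$ large, we arrive at \eqref{e:key}.
\end{proof}

For all kernels in Theorem~\ref{t:heat}, formula \eqref{e:im} and Lemma~\ref{l:asymp} show that $|\im\phi|\ge c$ on $\Sigma$.

\subsection{The lower bound in S3., the negative part of S2., and S4.}
We may assume $L_\omega>0$. Fix $0<L<L_\omega$, and let $y$ be the function that Lemma~\ref{l:beam} attaches to a geodesic segment of length $L$ in $\Omega\setminus\overline\omega$. For the kernels in S3 and S4, $|\phi(z)|^{1/3}/\ell\to\infty$ as $z\to0$ on $\Sigma$. Hence \eqref{e:beam} and Lemma~\ref{l:asymp} give
\[
\|B^*(\phi(z)-A)^{-1}y\|\le C|z|^a,\qquad z\in\Sigma .
\]
Here $a$ is any positive number less than $\frac12\sqrt\kappa\,\vartheta L$ if $p=3$, and any positive number in the cases of S4. It follows that $\Theta(r,y)\le Cr^a$.

Fix $\eta>0$. For large $T$, define $k>0$ by $k^2=-\phi(T^{-1/(1+2\eta)})$. Lemma~\ref{l:beam} provides an eigenfunction $e$ with $\lambda\sim k^2$ and $|\langle e,y\rangle|\ge\lambda^{-N}$. By Lemma~\ref{l:asymp}, the number $r=\phi^{-1}(-\lambda)$ satisfies
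\[
\log(1/r)\sim\frac{\log T}{1+2\eta}.
\]
Thus $T\ge r^{-1-\eta}$ for large $T$, and Lemma~\ref{l:key} with $M=a$ gives
\[
\|P_0^T\|\ge c\,\lambda^{-2N-2}\,r^{1-2a}.
\]

If $p=3$, then $\lambda=O(\log^4T)$, so that
\[
\liminf_{T\to\infty}\frac{\log\|P_0^T\|}{\log T}\ge\frac{2a-1}{1+2\eta}.
\]
Now let $\eta\to0$, $a\to\frac12\sqrt\kappa\,\vartheta L$, $\vartheta\to\pi/2$ and $L\to L_\omega$. The lower limit is also nonnegative, by monotonicity in $T$. Taking zero history shows that $\|P^T(\tau)\|\ge\|P_0^{T-\tau}\|$. This proves the lower bound in S3, and with it the negative part of S2.

In the cases of S4, $a$ is arbitrary and $\lambda\le K(0)/r$ by \eqref{e:elementary}. The lower limit is therefore infinite. \qed

\subsection{The negative part of S6.}
Let $p>2$. Choose a function $y_1\ge0$ on $\T$, supported at distance $\delta>0$ from $\omega_1$, such that $y=y_1(x_1)e^{ijx_2}$ has norm one. Take $e=(2\pi)^{-1}e^{ijx_2}$. Then $\lambda=j^2$, and $\langle e,y\rangle$ is a positive constant independent of $j$.

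For $z\in\Sigma$ put $\zeta=\phi(z)+j^2=\phi(z)-\phi(r)$. From
\[
(\zeta-\partial_1^2)^{-1}y_1=\frac1{2\sqrt\zeta}\int_\R e^{-|s|\sqrt\zeta}\,y_1(\cdot+s)\,ds
\]
and $|\im\zeta|\le2|\zeta|^{1/2}\re\sqrt\zeta$, we get
\[
\|B^*(\phi(z)-A)^{-1}y\|\le\frac2{|\im\zeta|}\,e^{-\delta\re\sqrt\zeta}\le Ce^{-\delta\re\sqrt\zeta}.
\]

Write $r=e^{-\sigma}$, with $\sigma$ large. If $|\sigma-\ell|\le3\log\sigma$, then Lemma~\ref{l:asymp} gives $|\im\zeta|\ge c\sigma^p$ and $|\zeta|\le C\sigma^p(\log\sigma)^{p+1}$. In this range
\[
\re\sqrt\zeta\ge c\,\sigma^{p/2}(\log\sigma)^{-(p+1)/2}.
\]
If $|\sigma-\ell|>3\log\sigma$, then $|\chi(z/r)|^{1/2}\le Ce^{-\sigma^2/4}$ by \eqref{e:chi}. Since $p>2$, we conclude that $\Theta(r,y)=O(r^M)$ for every $M$, as $j\to\infty$. As $\lambda=O(\sigma^{p+1})$, inequality \eqref{e:key} shows that $\sup_T\|P_0^T\|=\infty$. The proof of Theorem~\ref{t:heat} is complete. \qed


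\appendix

\section{Further analytical results}\label{a:app}

\subsection{Instrumental results, I. The symbol near the origin}

\begin{lemma}\label{l:asymp}
Let $K$ satisfy Assumptions~\ref{a:long} and \eqref{e:Kp}, and let $z=e^{-\ell+i\vartheta}$. As $\ell\to\infty$, uniformly for $|\vartheta|\le\pi/2$,
\begin{gather*}
z\phi'(z)\sim\kappa\ell^p,\qquad-\phi(z)\sim\frac{\kappa\,\ell^{p+1}}{p+1},\qquad\im\phi(z)=\kappa\ell^p\big(\vartheta+o(1)\big),\\
\re\sqrt{\phi(z)}=\tfrac12\sqrt{(p+1)\kappa}\;\ell^{(p-1)/2}\big(|\vartheta|+o(1)\big).
\end{gather*}
Moreover, for $\ell\ge0$ and $\sigma\ge1$,
\begin{equation}\label{e:osc}
|\phi(z)-\phi(e^{-\sigma})|\le C\sigma^p(1+|\sigma-\ell|)^{p+1}.
\end{equation}

If instead $K(t)\sim\kappa t^{-\beta}$ with $0\le\beta<1$, then $-\phi(z)\sim\kappa\,\Gamma(1-\beta)z^{\beta-1}$ as $z\to0$ on each ray with $|\vartheta|<\pi/2$. In particular, if $\vartheta\ne0$, then $\re\sqrt{\phi(z)}\ge c|z|^{(\beta-1)/2}$ for small $z$ on that ray.
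\end{lemma}

\begin{proof}
By Karamata's Tauberian theorem \cite[Section~1.7]{bgt}, \eqref{e:Kp} is equivalent to $\mu([0,\rho])\sim\kappa\rho\log^p(1/\rho)$ as $\rho\to0$. An integration by parts and the substitution $\rho=|z|x$ give
\[
z\phi'(z)-z=\int\frac{z\,\mu(d\rho)}{(z+\rho)^2}=\int_0^\infty\frac{2e^{i\vartheta}}{(e^{i\vartheta}+x)^3}\,\frac{\mu([0,|z|x])}{|z|}\,dx .
\]
The quotient $\mu([0,|z|x])/(|z|\ell^p)$ tends to $\kappa x$, and for $\ell\ge1$ it is at most $Cx(2+|\log x|)^p$. Also $|e^{i\vartheta}+x|^2\ge1+x^2$ and $\int_0^\infty2e^{i\vartheta}x(e^{i\vartheta}+x)^{-3}\,dx=1$. Dominated convergence gives the first relation.

Integrating it along the positive axis, and then along a circular arc, gives the second and third relations. The fourth follows from $|\im\phi|=2\re\sqrt\phi\;|\im\sqrt\phi|$. Integrating the bound $|z\phi'(z)|\le C(1+\ell)^p$, valid for $\ell\ge0$, gives \eqref{e:osc}.

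For the power kernels, substitute $t=x/|z|$ in the Laplace integral and use dominated convergence.
\end{proof}

\subsection{Instrumental results, II. A test function attached to a geodesic}

We write $WF$ for the wave front set relative to the Gevrey class of order $3/2$, a class that contains cutoff functions. We use its basic calculus, for which see \cite[Sections~8.4--8.6]{horbook}. We also use H\"ormander's propagation theorem \cite{hor}. For the wave operator $\Box=\partial_s^2-\Delta$ of an analytic metric, it states that $WF(v)\setminus WF(\Box v)$ lies in the characteristic set, and that an arc of null bicharacteristic disjoint from $WF(\Box v)$ is either contained in $WF(v)$ or disjoint from it.

\begin{lemma}\label{l:beam}
In the setting of Theorem~\ref{t:heat}, suppose that $\Omega\setminus\overline\omega$ contains a geodesic segment of length $L$. Then there are $y\in L^2(\Omega)$ with $\|y\|=1$, and $N>0$, with the following properties.
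\begin{enumerate}
\item[(a)] For all $\zeta\in\C\setminus\R$,
\begin{equation}\label{e:beam}
\|1_\omega(\zeta-A)^{-1}y\|\le\frac C{|\im\zeta|}\Big(e^{-\frac L2\re\sqrt\zeta}+e^{-c|\zeta|^{1/3}}\Big).
\end{equation}
\item[(b)] For every large $k$ there is a normalized eigenfunction $e$, with $Ae=-\lambda e$, such that $|\lambda-k^2|\le k^{7/4}$ and $|\langle e,y\rangle|\ge\lambda^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the segment to a unit speed geodesic $\mathbf x\colon[-S,S]\to\Omega\setminus\overline\omega$, with $S>L/2$. Choose $\psi\in C_c^\infty(\Omega\setminus\overline\omega)$ equal to $1$ on an open neighbourhood $O$ of its image. Take normal coordinates $x\in\R^d$ centred at $\mathbf x(0)$, with $\mathbf x'(0)=\partial_1$; they are analytic. Let $b$ be a real Gevrey cutoff, supported in $O$ and in the chart, and equal to $1$ near $0$. Up to normalization, set
\[
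y(x)=b(x)\int_1^\infty e^{i\nu\Phi(x)}\,\frac{d\nu}{\nu^2},\qquad\Phi(x)=x_1+i(x_1^2+\dots+x_d^2).
\]
The integral is analytic for $x\ne0$. Since $\im\Phi(x+i\eta)=\eta_1+|x|^2-|\eta|^2$, it is the boundary value of a bounded holomorphic function on the tube $\{\eta_1>|\eta|^2\}$. The base of this tube contains the truncated cone $\{\eta_1>\delta|\eta|,\ |\eta|<\delta\}$ for every $\delta>0$. By \cite[Theorem~8.4.8]{horbook},
\begin{equation}\label{e:WF}
WF(y)\subset\{(0,\nu\,dx_1):\ \nu>0\}.
\end{equation}

(a) Let $v$ vanish for $s<0$ and solve $\Box v=\delta_0(s)\,y$. If $\Omega$ is a Euclidean domain, we solve this equation in all of $\R^d$. For $s\ge0$, $v$ is the finite energy wave with data $(0,y)$.

By \eqref{e:WF}, a null bicharacteristic can meet $WF(\Box v)$ only if it projects onto one of the curves $(s,\mathbf x(\pm s))$. Every other null bicharacteristic misses $WF(v)$, because $v=0$ for $s<0$. So $v$ is of Gevrey class near $(0,S]\times\operatorname{supp}\nabla\psi$. By finite speed of propagation, it vanishes near $\{0\}\times\operatorname{supp}\nabla\psi$.

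Let $\varrho(s)$ be a Gevrey function equal to $1$ for $s\le L/2$ and to $0$ near $[S,\infty)$. Then $q=\varrho\,[\Delta,\psi]v$ is compactly supported in $0<s<S$, and $\|\partial_s^mq(s)\|\le C^{m+1}m!^{3/2}$ for all $m$. Integrating by parts $m$ times and optimizing in $m$, we find
\[
\Big\|\int_0^Se^{-s\sqrt\zeta}q(s)\,ds\Big\|\le Ce^{-c|\zeta|^{1/3}}.
\]
The function $v_\zeta=\int_0^Se^{-s\sqrt\zeta}\varrho\,\psi\,v\,ds$ belongs to $H^1$ and has compact support in $\Omega\setminus\overline\omega$. It satisfies
\[
(\zeta-\Delta)v_\zeta=y+R_\zeta,\qquad R_\zeta=\int_0^Se^{-s\sqrt\zeta}\big(\psi(2\varrho'v_s+\varrho''v)-q\big)\,ds .
\]
Hence $v_\zeta\in\cD(A)$ and $1_\omega(\zeta-A)^{-1}y=-1_\omega(\zeta-A)^{-1}R_\zeta$. Since $\varrho'$ vanishes for $s\le L/2$ and $\|(\zeta-A)^{-1}\|\le1/|\im\zeta|$, estimate \eqref{e:beam} follows.

(b) Write the volume element as $j(x)\,dx$, and put $g_k=b\,j^{-1}e^{ik\Phi}$. Replacing $b^2$ by $1$ and evaluating the Gaussian integral in $x$, we get
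\[
\langle y,g_k\rangle=\int_1^\infty\Big(\frac\pi{\nu+k}\Big)^{d/2}\exp\Big(-\frac{(\nu-k)^2}{4(\nu+k)}\Big)\frac{d\nu}{\nu^2}+O(e^{-ck}).
\]
The range $k\le\nu\le k+1$ shows that $|\langle y,g_k\rangle|\ge ck^{-2-d/2}$ for large $k$.

Next, for a smooth amplitude $a$,
\[
e^{-ik\Phi}(\Delta+k^2)(ae^{ik\Phi})=k^2(1-\nabla\Phi\cdot\nabla\Phi)a+ik(2\nabla\Phi\cdot\nabla a+a\Delta\Phi)+\Delta a ,
\]
and $1-\nabla\Phi\cdot\nabla\Phi$ vanishes at $x=0$. By induction, $(\Delta+k^2)^mg_k$ is a finite sum of terms $k^lx^\iota a(x)e^{ik\Phi}$, with $a\in C_c^\infty$ independent of $k$ and $l-|\iota|/2\le3m/2$. Since $|e^{ik\Phi}|=e^{-k|x|^2}$, this gives $\|(A+k^2)^mg_k\|\le C_mk^{3m/2}$.

The spectral component of $g_k$ on $|\lambda-k^2|>k^{7/4}$ is therefore $O(k^{-m/4})$ for every $m$. By Weyl's law there are $O(k^d)$ remaining eigenfunctions, and $\|g_k\|\le C$. So one of them satisfies $|\langle e,y\rangle|\ge ck^{-2-3d/2}$, which proves (b).
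\end{proof}


\end{document}
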